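\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\hU}{\hat U}
\newcommand{\hZ}{\hat Z}
\newcommand{\hu}{\hat u}
\newcommand{\hy}{\hat y}
\newcommand{\hk}{\hat k}
\newcommand{\tF}{\widetilde F}
\newcommand{\cA}{\mathcal A}
\newcommand{\on}{\mathbf 1_{\mathcal O}}

\begin{document}

\title{A one-quarter law for steady versus pulsed prevention\\
in a heroin epidemic model with weak relapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study long horizons in the optimal control problem of Sowndarrajan, Shangerganesh, Debbouche and Torres for a heroin epidemic. Prevention has a quartic cost and acts through information generated by the users themselves. We assume that heroin can spread in the absence of control and that the bounds on the controls are large enough. We prove that an endemic steady state whose information level is below one quarter of saturation is not optimal, once drug use and information turn over fast enough. Conversely, under an explicit smallness condition on relapse and on the waning of education, a locally cheapest steady state at or above one quarter minimizes the long-run cost among all measurable policies, and is a global turnpike. Under the same smallness condition, there is always an interval of cost weights, between steady control and suppression, in which every optimal policy is pulsed when the ratio $\eps$ of time scales is small. Information then alternates between zero and one quarter of saturation with a frequency of exact order $\eps^{-1/3}$, and the optimal mean cost exceeds an explicit static value by a term of exact order $\eps^{2/3}$.
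\end{abstract}

\noindent\textbf{AMS classification:} 49J15; 49N20; 34E15; 92D30

\section{Introduction}

Heroin use spreads by contact and remains in a community for decades. Health authorities answer it mainly with treatment and preventive education. Education has a peculiar feature: a warning is persuasive when the harm is visible. A policy that removes users therefore also weakens prevention. This raises a basic question for long-term planning. Should prevention be maintained at a steady level, or concentrated in campaigns?

Much of the mathematical work on heroin starts from the compartmental model of White and Comiskey \cite{White}; see also \cite{Mulone}. In \cite{SSDT}, Sowndarrajan, Shangerganesh, Debbouche and Torres add an educated class and an information variable, produced by untreated users at a saturating rate. They take prevention and treatment as controls, with a quartic and a quadratic cost. Related formulations for infectious diseases appear in \cite{Kassa,Kumar,Saha}. The authors of \cite{SSDT} prove existence of an optimal control, derive Pontryagin's conditions, and conclude from simulations that the two interventions should be combined. The problem is not convex, so those conditions do not identify the global optimum, and its form on a long horizon is left open.

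Several works suggest that the answer need not be a steady state. For cocaine, Behrens et al.\ find that prevention and treatment belong to different stages of an epidemic \cite{Behrens00}. In a model with memory of past use, they find cyclic optimal treatment unless the discount rate is low \cite{Behrens02}. Pulsed and continuous awareness campaigns on networks are compared in \cite{Steinegger}. In advertising, Sasieni \cite{Sasieni} showed that an S-shaped response leads to chattering between zero and the point where a line from the origin touches the response curve; see also \cite{Feinberg}. In the other direction, optimality of a steady state can be proved by finding a storage function \cite{Willems,Faulwasser}. Soma et al.\ \cite{Soma} recently did so for a model of antimicrobial resistance, under a sufficient condition that they verify by computer. We know of no earlier result that locates the exact boundary between steady and pulsed global optima in an epidemic model with information.

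Here we locate it for the five-dimensional model and the undiscounted cost of \cite{SSDT}. Let $Z_{\max}$ be the saturation level of information. Let $\eps\in(0,1]$ measure the time scale of drug use and information relative to that of the population; it does not affect the steady states or their costs. We assume that heroin can spread without control, and that the control bounds are large enough in a sense made explicit below. Condition \eqref{H} is an explicit smallness condition on relapse and waning, which holds automatically when both are absent. We prove the following.
\begin{itemize}
\item[(1)] An endemic steady state with $Z<Z_{\max}/4$ is not optimal when $\eps$ is small.
\item[(2)] Under \eqref{H}, a locally cheapest steady state with $Z\ge Z_{\max}/4$ has the least long-run cost among all measurable policies, for every $\eps$ and every feasible initial state. Optimal solutions stay near it, except during a time that is bounded independently of the horizon.
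\item[(3)] Under \eqref{H}, a nonempty interval of cost weights separates steady control from suppression of the epidemic. In that interval, for small $\eps$ and long horizons, every optimal policy switches prevention on and off. Information alternates between $0$ and $Z_{\max}/4$, and treatment is nearly constant in mean square. We find the fraction of time spent campaigning, the order of the frequency, and the optimal mean cost up to a term of exact order $\eps^{2/3}$.
\end{itemize}

The number $1/4$ comes from Sasieni's tangent construction, although the model contains no S-shaped function. Optimizing a quartic cost against a benefit proportional to $u_1Z$ leaves a net gain proportional to $Z^{4/3}$. For the information law $U\mapsto aU/(1+bU)$, this gain per user is largest at $bU=1/3$, which is a quarter of saturation. The main work is to show that this static threshold is exact for the full dynamics. We do so with an explicit storage function, partly made of the Volterra functions familiar from stability theory \cite{Korobeinikov}. Its dissipation rate controls an energy of the type studied by M\"uller \cite{Muller} for microstructure in solids, where the exponents $1/3$ and $2/3$ also arise.

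Section~\ref{s2} presents the model and a static problem associated with it. Section~\ref{s3} gives a lower bound for the cost of every policy (cf.\ Theorem~\ref{thm:diss}). In Section~\ref{s4} we construct matching policies and characterize the optimal ones (cf.\ Theorem~\ref{thm:main}). Section~\ref{s5} derives the one-quarter law and the interval of pulsing (cf.\ Theorems~\ref{thm:quarter} and~\ref{thm:window}). Section~\ref{s6} concludes.

\section{Mathematical model}
\label{s2}

Let $S$, $U_1$, $U_2$ and $E$ denote susceptible individuals, untreated users, users in treatment and educated individuals, and let $Z$ be the information level. The controls are the prevention intensity $u_1$ and the treatment rate $u_2$. We consider
\begin{equation}
\label{model}
\begin{cases}
\ S'=\Lambda-\beta_1SU_1-\mu S+\theta E-\rho u_1SZ,\\
\ \eps U_1'=(\beta_1S+\beta_2U_2-u_2-m)U_1,\\
\ U_2'=u_2U_1-\beta_2U_1U_2-qU_2,\\
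\ E'=\rho u_1SZ-\gamma E,\\
\ \eps Z'=g(U_1)-a_0Z,
\end{cases}
\qquad g(U)=\frac{aU}{1+bU},
\end{equation}
where $m=\mu+\delta_1$, $q=\mu+\delta_2$, $\gamma=\mu+\theta$ and $0<\eps\le1$. The relapse coefficient $\beta_2$, the waning rate $\theta$ and the additional removal rates $\delta_1,\delta_2$ are nonnegative. All other parameters are positive. We write
\[
S^0=\frac{\Lambda}{\mu},\qquad Z_{\max}=\frac{a}{a_0b}.
\]
The total population $N=S+E+\eps U_1+U_2$ satisfies $N'\le\Lambda-\mu N$. Hence the feasible region
\[
\Omega=\{S,U_1>0,\ \ U_2,E\ge0,\ \ N\le S^0,\ \ 0<Z<Z_{\max}\}
\]
is positively invariant. The initial state is always an arbitrary point of $\Omega$.

\subsection{The total cost functional}

Admissible controls are measurable functions with $0\le u_i\le u_{i\max}$. Given positive weights $B_1,B_2,B_3$, put
\[
L=B_1U_1+B_2u_1^4+B_3u_2^2,\qquad J_T=\int_0^TL\,dt,\qquad V(T)=\min J_T .
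\]
The minimum exists because the states are bounded, the system is affine in the controls and $L$ is convex in them \cite{SSDT,Cesari}. Throughout the paper we assume
\begin{equation}
\label{standing}
\beta_1S^0>m,\qquad u_{2\max}\ge\max(\beta_1,\beta_2)S^0 .
\end{equation}
Thus heroin can spread without control, and full treatment makes it decline.

\begin{Rem}
For $\eps=1$ this is the problem of \cite{SSDT}. For any other $\eps$ it is again that problem, for the state $\eps U_1$ and the control $u_2/\eps$. One divides $\beta_1,\beta_2,m,b,a_0,B_1,u_{2\max}$ by $\eps$, and replaces $a,B_3$ by $a/\eps^2,\eps^2B_3$. Small $\eps$ means that spells of untreated use and public memory are short compared with a lifetime.
\end{Rem}

\subsection{Steady states and duty cycles}

A \emph{triple} is a point $(\phi,\hU,\hu)\in[0,1]\times[0,\infty)^2$. It stands for an idealized policy with $(U_1,u_1)=(\hU,\hu)$ during a fraction $\phi$ of the time, and $(U_1,u_1)=(0,0)$ otherwise. We associate with it the levels
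\[
\hZ=\frac{g(\hU)}{a_0},\quad z=\frac{\hZ}{Z_{\max}}=\frac{b\hU}{1+b\hU},\quad
\hy=\beta_1\hU,\quad \hk=\rho\hu\hZ,\quad y^*=\phi\hy,\quad k^*=\phi\hk,
\]
the mean values
\begin{gather*}
S^*=\frac{S^0}{1+y^*/\mu+k^*/\gamma},\qquad E^*=\frac{k^*S^*}{\gamma},\\
U_2^*=\frac{(\beta_1S^*-m)_+\,\phi\hU}{q},\qquad
u_2^*=(\beta_1S^*-m)_++\beta_2U_2^*,
\end{gather*}
and the static cost
\[
j=\phi(B_1\hU+B_2\hu^4)+B_3(u_2^*)^2 .
\]
The endemic steady states of \eqref{model} correspond exactly to the triples with $\phi=1$, $\hU>0$ and $\beta_1S^*\ge m$, and $j$ is their running cost. The case $\phi=0$ describes \emph{suppression}: use is negligible, and treatment at the rate $\beta_1S^0-m$ keeps it so.

We call a triple \emph{proper} if $\hU,\hu>0$ and $\beta_1S^*>m$. Define the prices
\begin{gather*}
\lambda=2B_3u_2^*,\qquad
\sigma=\lambda\Bigl(\beta_1+\frac{\beta_2y^*}{q}\Bigr)\frac{S^*}{S^0},\qquad
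P=\frac{\sigma S^*}{\gamma},\\
B=B_1+\frac{\lambda\beta_2(\beta_1S^*-m)}{q}-\frac{\beta_1\sigma S^*}{\mu}.
\end{gather*}
For a proper triple we also set
\begin{equation}
\label{tau}
\tau=\frac{\mu\lambda\beta_2}{q\sigma}
=\frac{\beta_2\Lambda}{\beta_1S^*(q+\beta_2\phi\hU)}\le\frac{\beta_2\Lambda}{mq},
\qquad \chi=\frac{\gamma(1-\tau)}{\mu}.
\end{equation}

\begin{Def}
A proper triple is \emph{critical} if $4B_2\hu^4=P\hk$ and it is of one of the following types:
\[
\begin{array}{llll}
\text{steady:}&\phi=1,&z\ge1/4,&B\hU=(1-z)P\hk;\\[1mm]
\text{pulsed:}&0<\phi<1,&z=1/4,&B\hU=\frac34P\hk;\\[1mm]
\text{suppressive:}&\phi=0,&z=1/4,&B\hU\ge\frac34P\hk.
\end{array}
\]
\end{Def}

\begin{Lem}
\label{lem:static}
Every local minimizer of $j$ with $\phi\hU>0$ is critical. Moreover, $j$ attains its minimum at a critical triple.
\end{Lem}

\begin{proof}
The function $j$ is $C^1$. Since $\hU g'(\hU)=(1-z)g(\hU)$, differentiation gives
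\begin{equation}
\label{dj}
\begin{gathered}
\partial_\phi j=B\hU+B_2\hu^4-P\hk,\qquad
\hU\,\partial_{\hU}j=\phi\bigl(B\hU-(1-z)P\hk\bigr),\\
\partial_{\hu}j=\phi\bigl(4B_2\hu^3-P\rho\hZ\bigr).
\end{gathered}
\end{equation}
Consider a local minimizer with $\phi\hU>0$. If $\beta_1S^*\le m$, then $\partial_{\hU}j=\phi B_1>0$, which is impossible. Hence $P>0$, and the last formula excludes $\hu=0$. So $\partial_{\hU}j=\partial_{\hu}j=0$, and consequently $\partial_\phi j=(1/4-z)P\hk$. This number is nonpositive, and it is zero if $\phi<1$. The triple is therefore critical.

Along a minimizing sequence, $\phi\hU$ and $\phi\hu^4$ are bounded. If $\phi$ does not tend to zero, a subsequence converges. If $\phi\to0$, then $\phi\hu\to0$ and so $k^*\to0$. In that case $(1,\bar U,0)$ is a minimizer for any limit point $\bar U$ of $\phi\hU$. Finally, if a minimizer has $\phi\hU=0$, then all triples with $\phi=0$ are minimizers. Choose the one with $\hU=1/(3b)$ and $4B_2\hu^3=P\rho\hZ$. It is critical because $\partial_\phi j\ge0$.
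\end{proof}

\section{Dissipativity analysis}
\label{s3}

In this section we bound the cost of an arbitrary policy from below. Given a triple, put
\[
Y=\frac{\beta_1\hU}{\mu},\qquad \vartheta=\frac{\theta}{\mu+\theta},\qquad
\eta=(1+Y)\Bigl(\vartheta Y+\frac{\beta_2\Lambda}{mq}\Bigr).
\]
Our smallness condition is
\begin{equation}
\label{H}
(1+b\hU)\,\eta\le\frac1{16},\qquad\text{equivalently}\qquad \eta\le\frac{1-z}{16}.
\tag{H}
\end{equation}
It holds for every $\hU$ when $\beta_2=\theta=0$. It also allows arbitrarily fast waning, provided that relapse is weak and the initiation rate $\beta_1\hU$ is small compared with $\mu$.

The positive constants $c,C$, and those implied by $O(\cdot)$ and $\lesssim$, depend only on the triple and on the parameters other than $\eps$ and the control bounds. The constant $C_0$ may depend also on $\eps$, the control bounds and the initial state. No constant depends on $T$ or on the controls.

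Fix a proper triple. Along a solution of \eqref{model}, write
\begin{gather*}
y=\beta_1U_1,\qquad k=\rho u_1Z,\qquad s=S/S^*,\\
x=U_1/\hU,\qquad \zeta=Z/\hZ,\qquad v=u_1/\hu,\qquad K=v\zeta,\qquad M=x-K.
\end{gather*}
Thus $y=\hy x$ and $k=\hk K$. The mismatch $M$ vanishes both in the on state $(x,\zeta,v)=(1,1,1)$ and in the off state $(0,0,0)$. We shall arrange that the only term of indefinite sign is a multiple of $M$. This is why relapse and waning do not move the threshold.

\begin{Lem}
\label{lem:id}
For a proper triple and any solution,
\begin{equation}
\label{id}
\begin{split}
L-j={}&\Psi_0'+B_3(u_2-u_2^*)^2\\
&+\bigl[B(U_1-\phi\hU)+B_2(u_1^4-\phi\hu^4)-P(k-k^*)\bigr]\\
&+P\bigl[\chi(y-y^*)+k-k^*\bigr](1-s),
\end{split}
\end{equation}
where
\[
\Psi_0=-\lambda\eps\ln U_1-\frac{\lambda\beta_2}{q}(\eps U_1+U_2)-\frac\sigma\mu(S+E)+\frac\sigma\gamma E .
\]
\end{Lem}

\begin{proof}
We have $B_3u_2^2-B_3(u_2^*)^2=B_3(u_2-u_2^*)^2+\lambda(u_2-u_2^*)$. By \eqref{model},
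\[
u_2=\beta_1S+\beta_2U_2-m-\eps(\ln U_1)',\qquad
qU_2=(\beta_1S-m)U_1-(\eps U_1+U_2)'.
\]
Hence $\lambda(u_2-u_2^*)$ is the derivative of the first two terms of $\Psi_0$, plus
\[
\lambda\Bigl(\beta_1+\frac{\beta_2y}{q}\Bigr)(S-S^*)+\frac{\lambda\beta_2}{q}(\beta_1S^*-m)(U_1-\phi\hU).
\]
The derivative of the last two terms of $\Psi_0$ is
\[
\sigma\Bigl[S\Bigl(1+\frac y\mu+\frac k\gamma\Bigr)-S^0\Bigr]
=\lambda\Bigl(\beta_1+\frac{\beta_2y^*}{q}\Bigr)(S-S^*)
+\sigma S\Bigl(\frac{y-y^*}{\mu}+\frac{k-k^*}{\gamma}\Bigr).
\]
Subtract this from the previous display and use $\sigma/\mu-\lambda\beta_2/q=\sigma\chi/\gamma$.
\end{proof}

\subsection{The susceptible and educated classes}

Set
\[
\omega=\frac{\hy}{\hy+\hk},\qquad \nu=\mu+\omega\theta,\qquad \Lambda_*=\frac{\Lambda}{S^*},\qquad
\bar\chi=1-\omega+\omega\chi=\frac{\nu-\omega\gamma\tau}{\mu},
\]
and
\[
W=1-\omega+\frac{k^*}{\gamma},\qquad n=\frac{(1-\omega)S+E}{WS^*},\qquad r=\frac sn .
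\]
Note that $(1-\omega)y-\omega k=\omega\hk M$. The point $(S^*,E^*)$, where $s=n=1$, is the equilibrium of the $(S,E)$ equations for the rates $(y^*,k^*)$. Those equations therefore become
\begin{equation}
\label{sn}
\begin{split}
s'&=\Lambda_*(1-s)+\theta W(n-s)-\Delta s,\qquad \Delta=y+k-y^*-k^*,\\
n'&=\nu(1-\alpha+\alpha s-n)-\omega\hk Ms/W,
\end{split}
\end{equation}
with $\alpha=\omega(1-\omega)\theta/(\nu W)\ge0$ and $1-\alpha=(1-\omega)\Lambda_*/(\nu W)>0$. Define
\begin{gather*}
A=\alpha\Bigl(r+\frac1r-2\Bigr)+(1-\alpha)\Bigl(\frac1r+s+\frac rs-3\Bigr),\qquad
D=\frac{\bar\chi}{\hk}\Bigl[\Lambda_*\frac{(1-s)^2}{s}+\theta WA\Bigr],\\
p_1=\frac{\omega\bar\chi\theta}{\nu}(1-r),\qquad p_2=-\frac{\omega\gamma\tau}{\nu}(1-s),\qquad p=p_1+p_2,\\
\Psi_1=\bar\chi\Bigl[s-\ln s+\frac{\theta W}{\nu}(n-\ln n)\Bigr].
\end{gather*}

\begin{Lem}
\label{lem:slow}
For a proper triple,
\begin{equation}
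\label{slowid}
\bigl[\chi(y-y^*)+k-k^*\bigr](1-s)=\Psi_1'+\hk(D+pM).
\end{equation}
If \eqref{H} holds, then $\bar\chi>0$ and, on $\Omega$,
\begin{equation}
\label{slowest}
(1-s)^2+\theta(1-r)^2\lesssim D,\qquad p\ge-\eta,\qquad p^2\le\tfrac32\eta D.
\end{equation}
\end{Lem}

\begin{proof}
From \eqref{sn},
\begin{align*}
\Delta(1-s)&=(s-\ln s)'+\Lambda_*\frac{(1-s)^2}{s}+\theta W(1-s)\Bigl(\frac ns-1\Bigr),\\
0&=\frac{\theta W}{\nu}(n-\ln n)'+\theta W\Bigl(\frac1n-1\Bigr)(1-\alpha+\alpha s-n)
-\frac{\theta\omega\hk}{\nu}M(r-s).
\end{align*}
Add these equations and use
\[
(1-s)(n/s-1)+(1/n-1)(1-\alpha+\alpha s-n)=A .
\]
Identity \eqref{slowid} follows, because
\[
\chi(y-y^*)+k-k^*=\bar\chi\Delta+(\chi-1)\omega\hk M,\qquad \nu(\chi-1)=\bar\chi\theta-\gamma\tau .
\]

Now assume \eqref{H}. Then $\tau\le1/16$ by \eqref{tau}. Since $\omega\gamma\le\nu$, we have $(1-\tau)\nu\le\mu\bar\chi\le\nu$. On $\Omega$,
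\[
s\le\frac{\Lambda_*}{\mu},\qquad r\le\bar r:=\frac{W}{1-\omega}=1+\frac{y^*+k^*}{\gamma}.
\]
Hence $p_1\ge-\omega\theta(\bar r-1)/\mu\ge-\vartheta Y$ and $p_2\ge-\tau$, which gives $p\ge-\eta$.

The function $h(t)=t+2/\sqrt t-3=(\sqrt t-1)^2(\sqrt t+2)/\sqrt t$ satisfies
\[
\frac{3(1-t)^2}{4\max(1,t)}\le h(t)\le\frac{(1-t)^2}{t}\qquad(t>0).
\]
By the upper bound and the inequality of arithmetic and geometric means, $A\ge h(1/r)$ and $A\ge(1-\alpha)h(s)$. Also $\Lambda_*+\theta W(1-\alpha)=\Lambda_*\gamma/\nu$. It follows that
\[
\hk D\ge\frac{3\bar\chi\theta W}{4\bar r^2}(1-r)^2,\qquad
\hk D\ge\frac{\bar\chi\Lambda_*\gamma}{\nu}\,h(s)\ge\frac34(1-\tau)\gamma(1-s)^2 .
\]
This proves the first estimate in \eqref{slowest}. Using $\omega\hk=(1-\omega)\hy$ and $\omega\theta\bar r/\nu\le\vartheta(1+Y)$, we also get
\begin{align*}
p_1^2&\le\frac43\cdot\frac{\bar\chi\hy}{\nu}\cdot\frac{\omega\theta\bar r}{\nu}\,D\le\frac43\vartheta Y(1+Y)D,\\
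p_2^2&\le\frac43\cdot\frac{\tau^2}{1-\tau}\cdot\frac{\omega\gamma}{\nu}\cdot\frac{\omega\hk}{\nu}\,D
\le\frac43\cdot\frac{\tau^2Y}{1-\tau}D .
\end{align*}
Finally $p^2\le p_1^2/(1-\tau)+p_2^2/\tau$, where the last term is omitted if $\tau=0$. Thus $p^2\le\frac43\eta D/(1-\tau)\le\frac32\eta D$.
\end{proof}

\subsection{Users and information}

Suppose that $z\ge1/4$. On $\Omega$ we have $0<\zeta<1/z\le4$, and
\begin{equation}
\label{zeta}
\frac{\eps}{a_0}\zeta'=\frac{x}{1-z+zx}-\zeta=\frac{(1-z\zeta)(x-X)}{1-z+zx},
\qquad X=\frac{(1-z)\zeta}{1-z\zeta}.
\end{equation}
Put $w=\zeta^{1/3}$ and $\kappa=w^4$. Define $F=F_1+F_2+F_3$ by
\begin{align*}
F_1&=\frac{z(1-z)(x-X)^2}{1-z+zx},\\
F_2&=\tfrac14v^4-K+\tfrac34\kappa=\tfrac14(v-w)^2(v^2+2vw+3w^2),\\
F_3&=(1-z)X-\tfrac34\kappa+z-\tfrac14
=\frac{z(\zeta-1)^2}{1-z\zeta}-\tfrac14(w-1)^2(3w^2+2w+1).
\end{align*}
The last expression factors as
\begin{equation}
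\label{F3}
F_3=\frac{(w-1)^2}{4(1-z\zeta)}\Bigl[(4z-1)(3w^2+2w+1)+3z\zeta(w^2+2w+3)\Bigr].
\end{equation}
So all three terms are nonnegative. We write $\tF=F/(1-z)$ and $\tF_i=F_i/(1-z)$.

\begin{Lem}
\label{lem:fast}
If $z\ge1/4$, then
\begin{equation}
\label{M}
-\sqrt{29\tF}\le M\le\sqrt{29\tF}+3\tF .
\end{equation}
Moreover,
\begin{equation}
\label{fastest}
|x-\zeta|+|K-\zeta|\lesssim\sqrt F+F,\qquad \eps^2(\zeta')^2+\zeta(1-\zeta)^2\lesssim F.
\end{equation}
\end{Lem}

\begin{proof}
We have $\kappa<4^{4/3}<13/2$ and $K-\kappa=w^3(v-w)$. The definitions give
\begin{equation}
\label{ab}
(x-X)^2\le(3+x)\tF_1,\qquad (K-\kappa)^2\le\kappa\tF_2 .
\end{equation}
Next, $X-\zeta=z\zeta(\zeta-1)/(1-z\zeta)$ and $\kappa-\zeta=\zeta(w-1)$. Keeping only the second term in the bracket of \eqref{F3}, we obtain
\begin{align*}
(X-\zeta)^2&\le\frac{4z(w^2+w+1)^2}{3(w^2+2w+3)}\,X\tF_3\le2X\tF_3,\\
(\kappa-\zeta)^2&\le\frac{4(1-z)\zeta(1-z\zeta)}{9z}\,\tF_3\le\frac43\tF_3 .
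\end{align*}
In the first line we used that $z(w^2+w+1)^2$ is at most $3(w^2+w+1)$ for $w\le1$, and at most $w+8$ for $w\ge1$, since $z<w^{-3}$. In the second we used $\zeta(1-z\zeta)\le1/(4z)$. The numbers $X-\zeta$ and $\kappa-\zeta$ have the same sign, so
\begin{equation}
\label{Xk}
(X-\kappa)^2\le2\max(X,1)\tF_3 .
\end{equation}

Let $\bar x=\max(x,13/2)$. We claim that
\[
(x-\kappa)^2\le(3+3\bar x)(\tF_1+\tF_3).
\]
If $X\le\bar x$, this follows from \eqref{ab}, \eqref{Xk} and the Cauchy--Schwarz inequality. If $X>\bar x$ and $x\le\kappa$, then $\kappa-x\le X-x$ and \eqref{ab} suffices. If $X>\bar x$ and $x>\kappa$, then $(x-\kappa)^2/x\le(X-\kappa)^2/X\le2\tF_3$. This proves the claim.

Put $\bar M=|x-\kappa|+|K-\kappa|\ge|M|$. Since $\bar x\le13/2+(x-\kappa)_+$, the Cauchy--Schwarz inequality gives
\[
\bar M^2\le\bigl(29+3(x-\kappa)_+\bigr)\tF\le(29+3\bar M)\tF .
\]
Hence $\bar M\le\sqrt{29\tF}+3\tF$. For the lower bound in \eqref{M}, note that $\bar M^2\le29\tF$ if $x\le\kappa$, while $-M\le|K-\kappa|$ if $x>\kappa$. The first estimate in \eqref{fastest} follows from the bounds on $\bar M$ and $\kappa-\zeta$. The second follows from \eqref{zeta} and \eqref{F3}.
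\end{proof}

\subsection{A lower bound for every policy}

Let $R=(u_2-u_2^*)^2+F+D$.

\begin{Thm}
\label{thm:diss}
Let a critical triple satisfy \eqref{H}. For every $\eps\in(0,1]$, every $T>0$ and all admissible controls,
\[
J_T\ge jT+c\int_0^TR\,dt-C_0 .
\]
\end{Thm}

\begin{proof}
Write $B\hU=(1-z+e)P\hk$. For all three types of critical triple, $e\ge0$, $e\phi=0$ and $\phi(z-\frac14)=z-\frac14$. The second line of \eqref{id}, divided by $P\hk$, is therefore
\[
ex+(1-z)x+\tfrac14v^4-K+z-\tfrac14=ex+(1-z)(x-X)+F_2+F_3 .
\]
By \eqref{zeta} and $1-z+zX=(1-z)/(1-z\zeta)$,
\[
(1-z)(x-X)=F_1+\Psi_2',\qquad \Psi_2=\frac{\eps(1-z)^2}{a_0z(1-z\zeta)} .
\]
With $\Psi=\Psi_0+P\Psi_1+P\hk\Psi_2$, Lemmas~\ref{lem:id} and~\ref{lem:slow} now give
\[
L-j\ge\Psi'+B_3(u_2-u_2^*)^2+P\hk(F+D+pM).
\]
Condition \eqref{H} implies $\eta\tF\le F/16$. Considering the two signs of $M$ separately in \eqref{M}, and using \eqref{slowest}, we find
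\[
-pM\le3\eta\tF+|p|\sqrt{29\tF}\le\frac3{16}F+\sqrt{\frac{87}{32}FD}\le\frac{15}{16}(F+D).
\]
The last step holds because $4\cdot\frac{12}{16}\cdot\frac{15}{16}=\frac{90}{32}$. Thus $L-j\ge\Psi'+cR$. The function $\Psi$ is bounded below on $\Omega$, so integration completes the proof.
\end{proof}

For later use, note that $s$, $n$ and $\zeta$ are bounded on $\Omega$, and that $n-s=n(1-r)$. Under the assumptions of the theorem, \eqref{sn}, \eqref{slowest} and \eqref{fastest} therefore yield
\begin{equation}
\label{sprime}
s'=-(\hy+\hk)(\zeta-\phi)+O(\sqrt R+R).
\end{equation}

A \emph{switch} is a time interval at whose endpoints $\zeta$ takes the values $1/3$ and $2/3$, in either order. The number of switches in $[0,T]$ is the largest number of such intervals with disjoint interiors.

\begin{Lem}
\label{lem:switch}
Let a pulsed critical triple satisfy \eqref{H}. If $I$ is a switch, then $\int_IR\,dt\ge c\eps$. If an interval $I$ of length $\ell\le1$ contains no switch, then $\int_IR\,dt\ge c\ell^3$.
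\end{Lem}

\begin{proof}
By \eqref{fastest}, $\eps|\zeta'|\sqrt\zeta\,|1-\zeta|\lesssim R$, which proves the first assertion. If $I$ contains no switch, then either $\zeta>1/3$ throughout $I$ or $\zeta<2/3$ throughout $I$. By \eqref{fastest} again, $|\zeta-i|\lesssim\sqrt R$ on $I$ for a fixed $i\in\{0,1\}$. Thus
\[
s'=-(\hy+\hk)(i-\phi)+O(\sqrt R+R)\quad\text{on }I,\qquad i-\phi\ne0 .
\]
Multiply by the tent function of height one on $I$ and integrate by parts. With $Q=\int_IR\,dt$, we get
\[
\ell\lesssim\frac1\ell\int_I|s-1|\,dt+\int_I(\sqrt R+R)\,dt\lesssim\sqrt{Q/\ell}+\sqrt{Q\ell}+Q .
\]
Hence $Q\ge c\ell^3$.
\end{proof}

\section{Optimal control on long horizons}
\label{s4}

We first construct policies that match the lower bound. We then describe all optimal solutions.

\subsection{Construction of admissible policies}

Treatment can make the number of users follow a prescribed path.

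\begin{Lem}
\label{lem:path}
Let the state at time $t_0$ lie in $\Omega$. For $t\ge t_0$, prescribe an admissible $u_1$ and a positive, locally Lipschitz function $U_1$ with the given initial value. Let $S,E,Z$ solve their equations in \eqref{model}. If
\[
\eps|U_1'/U_1|\le\min(m,\beta_1S-m),
\]
then this path is produced by an admissible $u_2$.
\end{Lem}

\begin{proof}
Define $U_2$ and $u_2$ by
\begin{equation}
\label{feedback}
U_2'=(\beta_1S-m)U_1-\eps U_1'-qU_2,\qquad u_2=\beta_1S+\beta_2U_2-m-\eps U_1'/U_1 .
\end{equation}
Then $U_2,u_2\ge0$ and \eqref{model} holds. In particular $N\le S^0$, so $u_2\le\beta_1S+\beta_2U_2\le u_{2\max}$ by \eqref{standing}.
\end{proof}

\begin{Prop}
\label{prop:upper}
Let a proper triple satisfy $\hu\le u_{1\max}$. If $\phi\in\{0,1\}$, then $V(T)\le jT+C_0$ for every $\eps\in(0,1]$. If $0<\phi<1$, then there is $\eps_0>0$, independent of the initial state, such that
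\[
V(T)\le(j+C\eps^{2/3})T+C_0\qquad\text{for }\eps\le\eps_0 .
\]
\end{Prop}

\begin{proof}
The vector $\xi=(S,E)^{\top}$ satisfies
\[
\xi'=\binom{\Lambda}{0}+\cA(y,k)\xi,\qquad
\cA(y,k)=\begin{pmatrix}-\mu-y-k&\theta\\ k&-\gamma\end{pmatrix}.
\]
The off-diagonal entries of $\cA$ are nonnegative and its column sums are at most $-\mu$. For any nonnegative rates $y(t),k(t)$, the transition matrix $\Phi$ therefore satisfies
\begin{equation}
\label{contract}
\|\Phi(t,t')\|_1\le e^{-\mu(t-t')}\qquad(t\ge t').
\end{equation}

Each policy starts with $u_1=0$ and $u_2=u_{2\max}$. Then $\eps U_1'\le-mU_1$, so $U_1,U_2,Z\to0$ and $\xi\to\xi^0=(S^0,0)^{\top}$. We end this phase at a time $t_0$, independent of $T$, when the state is as close to this limit as required. Its cost is absorbed in $C_0$, and we may assume $T>t_0$. Put $d=\frac14\min(m,\beta_1S^*-m)$. Lemma~\ref{lem:path} applies afterwards if $\eps|U_1'/U_1|\le2d$ and $\beta_1S-m\ge2d$.

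\medskip
\noindent\textbf{Case 1:} $\phi=1$. In this case only, implied constants may depend on $\eps$. Take $\delta>0$ small, with the state at $t_0$ within $\delta$ of the above limit. Set
\[
u_1=\hu,\qquad U_1(t)=\min\bigl(\hU,\,U_1(t_0)e^{\delta(t-t_0)}\bigr).
\]
Then $Z\le\hZ$ and $Z-g(U_1)/a_0=O(\delta)$, so $y',k'=O(\delta)$. By \eqref{contract}, $\xi$ stays within $O(\delta)$ of the equilibrium for the current rates $(y,k)$. The first component of that equilibrium is $S^0/(1+y/\mu+k/\gamma)\ge S^*$. The policy is thus admissible for small $\delta$. Once $U_1=\hU$, the quantities $Z,S,E,U_2,u_2$ converge exponentially to their steady values. Hence $J_T\le jT+C_0$.

\medskip
\noindent\textbf{Case 2:} $\phi=0$. Here $S^*=S^0$. On $[t_0,T]$ take
\[
u_1=0,\qquad U_1(t)=U_1(t_0)\Bigl(1+\frac d\eps\min(t-t_0,T-t)\Bigr)^{-2}.
\]
If $t_0$ is large enough, \eqref{contract} keeps $S$ close to $S^0$, and the policy is admissible. The integrals of $U_1$ and $(\eps U_1'/U_1)^2$ are bounded uniformly in $T$, and the integral of $U_1'/U_1$ is zero. By \eqref{contract} and \eqref{feedback}, the integrals of $|S-S^0|$ and $U_2$ are also bounded. So the integrals of $u_2-u_2^*$ and $(u_2-u_2^*)^2$ are bounded, and $J_T\le jT+C_0$.

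\medskip
\noindent\textbf{Case 3:} $0<\phi<1$. Let $\ell=\eps^{1/3}$. Choose $t_0$ so that $\|\xi(t_0)-\xi^0\|_1\le\eps$ and $U_1(t_0)\le\hU$. Set
\[
\mathcal O=\bigcup_{i\ge0}[t_1+i\ell,\ t_1+(i+\phi)\ell],\qquad u_1=\hu\on,\qquad
U_1=\hU\Bigl(1+\frac d\eps\operatorname{dist}(t,\mathcal O)\Bigr)^{-2},
\]
where $t_1\ge t_0$ is chosen to match $U_1(t_0)$.

Call a function \emph{negligible} if it is $O(1)$ and its $L^1$ norm is $O(\eps)$ on $[t_0,t_1]$ and on each period $[t_1+i\ell,t_1+(i+1)\ell]$. We denote such functions by $\mathcal E$. Their means over a period, and their convolutions with $e^{-\mu t}$, are $O(\eps/\ell)=O(\ell^2)$. The functions $U_1-\hU\on$ and $\eps U_1'/U_1$ are negligible. So is $Z-\hZ\on$, as one sees by solving the equation for $Z$ on each interval where $\on$ is constant. Hence $y=\hy\on+\mathcal E$ and $k=\hk\on+\mathcal E$. In particular $\xi=\xi^0+O(\eps)$ on $[t_0,t_1]$.

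For $t\ge t_1$, let $\Theta(t)=\int_{t_1}^t(\on-\phi)\,dt'$, so that $|\Theta|\le\ell$. Put $\cA_1=\cA(\hy,\hk)-\cA(0,0)$. Then $\cA(y,k)=\cA(y^*,k^*)+\Theta'\cA_1+\mathcal E$, and $\tilde\xi=\xi-\Theta\cA_1\xi$ satisfies
\[
\tilde\xi'=\binom\Lambda0+\cA(y^*,k^*)\tilde\xi+O(\ell)+\mathcal E .
\]
By \eqref{contract}, $\xi=\bar\xi+O(\ell)$ for all $t\ge t_1$, where $\bar\xi$ is the solution with constant rates $(y^*,k^*)$ and $\bar\xi(t_1)=\xi^0$.

For $\bar\xi$, system \eqref{sn} has $\Delta=M=0$, and is a cooperative linear system for $(s-1,n-1)$. Initially $s=S^0/S^*\ge1$, and $n=s/(1+(y^*+k^*)/\gamma)\ge1$ because $\gamma\ge\mu$. So the first component of $\bar\xi$ never falls below $S^*$. The policy is therefore admissible for small $\eps$.

After a finite time, $\xi=(S^*,E^*)^\top+O(\ell)$. Then \eqref{feedback} gives
\[
U_2'=-q(U_2-U_2^*)+(\beta_1S^*-m)\hU\Theta'+O(\ell)+\mathcal E .
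\]
Subtracting $(\beta_1S^*-m)\hU\Theta$ from $U_2$, we see that eventually $U_2=U_2^*+O(\ell)$. From then on,
\[
u_2-u_2^*=O(\ell)+\mathcal E,\qquad s'=-(\hy+\hk)\Theta'+O(\ell)+\mathcal E .
\]
Now use \eqref{id}. The function $\Psi_0$ is bounded along this solution, and $(u_2-u_2^*)^2=O(\ell^2)+\mathcal E$. The second line is a constant multiple of $\Theta'$, plus $\mathcal E$. The third line is $P(\chi\hy+\hk)\Theta'(1-s)+\mathcal E$, and
\[
\Theta'(1-s)=\Bigl[\Theta(1-s)-\tfrac12(\hy+\hk)\Theta^2\Bigr]'+O(\ell^2)+\mathcal E .
\]
Integration gives $J_T\le(j+C\ell^2)T+C_0$.
\end{proof}

\subsection{Characterization of optimal solutions}

\begin{Thm}
\label{thm:main}
Assume \eqref{standing}. Let $(\phi,\hU,\hu)$ be a critical triple that satisfies \eqref{H} and $\hu\le u_{1\max}$. The following statements hold for every initial state in $\Omega$.
\begin{itemize}
\item[(i)] \emph{Steady control.} If $\phi=1$, then $|V(T)-jT|\le C_0$ for every $\eps\in(0,1]$. Every optimal solution satisfies
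\[
\int_0^T\bigl|(S,U_1,U_2,E,Z,u_1,u_2)-(S^*,\hU,U_2^*,E^*,\hZ,\hu,u_2^*)\bigr|^2dt\le C_0 .
\]
\item[(ii)] \emph{Suppression.} If $\phi=0$, then $|V(T)-jT|\le C_0$ for every $\eps\in(0,1]$. Every optimal solution satisfies
\[
\int_0^T\bigl(U_1+Z+u_1^4+(u_2-u_2^*)^2\bigr)dt\le C_0 .
\]
\item[(iii)] \emph{Pulsed control.} If $0<\phi<1$, then every endemic steady state costs at least $j+c$. For all sufficiently small $\eps$,
\begin{equation}
\label{twothirds}
(j+c\eps^{2/3})T-C_0\le V(T)\le(j+C\eps^{2/3})T+C_0 .
\end{equation}
For such $\eps$ and all sufficiently large $T$, every optimal solution has these properties:
\begin{itemize}
\item[(a)] it makes between $c\eps^{-1/3}T$ and $C\eps^{-1/3}T$ switches;
\item[(b)] the time average of $(S-S^*)^2+(u_2-u_2^*)^2$ is $O(\eps^{2/3})$, and that of $Z/\hZ$ is $\phi+O(\eps^{1/3})$;
\item[(c)] for each $\delta\in(0,1/3)$, the vector $(3bU_1,\,4Z/Z_{\max},\,u_1/\hu)$ is within $\delta$ of $(1,1,1)$ during a fraction $\phi+O_\delta(\eps^{1/3})$ of the time, and within $\delta$ of $(0,0,0)$ during a fraction $1-\phi+O_\delta(\eps^{1/3})$.
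\end{itemize}
\end{itemize}
\end{Thm}

\begin{proof}
Let $\phi\in\{0,1\}$. Theorem~\ref{thm:diss} and Proposition~\ref{prop:upper} give $|V(T)-jT|\le C_0$, and $\int_0^TR\,dt\le C_0$ for every optimal solution. This controls $u_2-u_2^*$ and $s-1$ in $L^2(0,T)$. Multiply \eqref{sprime} by the bounded function $\zeta-\phi$ and integrate by parts:
\[
\int_0^T(\zeta-\phi)^2dt\lesssim1+\int_0^T\bigl(|\zeta'||s-1|+|\zeta-\phi|\sqrt R+R\bigr)dt .
\]
Since $|\zeta'||s-1|\lesssim R/\eps$, we get $\int_0^T(\zeta-\phi)^2dt\le C_0$. For fixed $\eps$ the functions $x$, $v$ and $K$ are bounded. Hence \eqref{fastest} gives $(x-\zeta)^2+(K-\zeta)^2\le C_0F$. So $x-\phi$ and $K-\phi$ are bounded in $L^2(0,T)$, uniformly in $T$.

If $\phi=1$, the same is true of $v-1=v(1-\zeta)+(K-1)$. It is then true of $E-E^*$ and $U_2-U_2^*$, because
\begin{align*}
E'&=-\gamma(E-E^*)+kS-k^*S^*,\\
U_2'&=-(q+\beta_2U_1)(U_2-U_2^*)+(u_2-\beta_2U_2^*)U_1-(u_2^*-\beta_2U_2^*)\hU .
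\end{align*}
This proves (i).

If $\phi=0$, then $\zeta\lesssim\zeta(1-\zeta)^2+\zeta^2$ gives $\int_0^T\zeta\,dt\le C_0$. Moreover $v^4\lesssim F_2+\zeta$ and $U_1\le C_0g(U_1)=C_0(\eps Z'+a_0Z)$. This proves (ii).

Let $0<\phi<1$. By Lemma~\ref{lem:switch}, the integral of $R$ over any interval of length $\eps^{1/3}$ is at least $c\eps$, whether or not the interval contains a switch. Theorem~\ref{thm:diss} then gives the lower bound in \eqref{twothirds}, for every $\eps\in(0,1]$ and any control bounds. Applied with $\eps=1$ to a constant solution, it shows that every endemic steady state costs at least $j+c$. The upper bound is Proposition~\ref{prop:upper}. For small $\eps$ and large $T$, every optimal solution therefore satisfies
\begin{equation}
\label{Rbound}
\int_0^TR\,dt\le C\eps^{2/3}T .
\end{equation}

Each switch contributes at least $c\eps$ to this integral, which gives the upper bound in (a). For the lower bound, take $\lfloor T/\ell\rfloor$ consecutive intervals of length $\ell=\Gamma\eps^{1/3}$. Here $\Gamma$ is a large constant, and $\eps$ is so small that $\ell\le1$. By Lemma~\ref{lem:switch} and \eqref{Rbound}, at most $C\Gamma^{-2}T/\ell$ of these intervals contain no switch. For suitable $\Gamma$, at least half of them contain one. This proves (a).

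Part (b) follows from \eqref{Rbound}, \eqref{slowest} and the integral of \eqref{sprime}.

Since $z=1/4$, the vector in (c) is $(x,\zeta,v)$. On $[0,\infty)\times[0,4)\times[0,\infty)$, the function $F$ is continuous, has compact sublevel sets, and vanishes only at $(0,0,0)$ and $(1,1,1)$. By \eqref{Rbound}, the fraction of time spent outside the two $\delta$-neighborhoods is $O_\delta(\eps^{2/3})$. In the neighborhood of $(i,i,i)$ we have $|\zeta-i|\lesssim\sqrt R$. So the fraction spent near $(1,1,1)$ differs from the average of $\zeta$ by $O_\delta(\eps^{1/3})$, and (c) follows from (b).
\end{proof}

\section{Consequences and discussion}
\label{s5}

We now state the threshold in terms of steady states alone.

\begin{Thm}[One-quarter law]
\label{thm:quarter}
Assume \eqref{standing}. Consider an endemic steady state with $U_1=\hU$, $Z=\hZ$, $u_1=\hu<u_{1\max}$ and running cost $j$.
\begin{itemize}
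\item[(i)] If $\hZ<Z_{\max}/4$, then there are $\delta,\eps_0>0$ such that $\limsup_{T\to\infty}V(T)/T\le j-\delta$ for every $\eps\le\eps_0$ and every initial state in $\Omega$.
\item[(ii)] Suppose that $\hZ\ge Z_{\max}/4$, that \eqref{H} holds, and that the cost is locally minimal among steady states. Then $|V(T)-jT|\le C_0$ for every $\eps\in(0,1]$ and every initial state in $\Omega$, and the turnpike estimate of Theorem~\ref{thm:main}(i) holds.
\end{itemize}
\end{Thm}

\begin{proof}
(i) There are arbitrarily close triples with smaller static cost and $\beta_1S^*>m$. If $\beta_1S^*>m$ at the steady state, this follows from Lemma~\ref{lem:static}, since $(1,\hU,\hu)$ is not critical. If $\beta_1S^*=m$, it suffices to decrease $\hU$, by \eqref{dj}. By continuity, we can take such a triple to be proper, with $0<\phi<1$ and prevention level below $u_{1\max}$. Apply Proposition~\ref{prop:upper} to it.

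(ii) As just seen, local minimality excludes $\beta_1S^*=m$. By \eqref{dj} it also excludes $\hu=0$. Hence $\partial_{\hU}j=\partial_{\hu}j=0$, and $(1,\hU,\hu)$ is a steady critical triple. Apply Theorem~\ref{thm:main}(i).
\end{proof}

Next we show that the pulsed case occurs whenever \eqref{H} holds at a quarter of saturation.

\begin{Thm}
\label{thm:window}
Assume \eqref{standing}, and suppose that \eqref{H} holds for $\hU=1/(3b)$. There are numbers $0\le B_-<B_+$, independent of $B_1$ and $\eps$, such that:
\begin{itemize}
\item[(i)] a suppressive critical triple exists if and only if $B_1\ge B_+$;
\item[(ii)] a pulsed critical triple exists if and only if $B_-<B_1<B_+$; it is unique, and its fraction $\phi$ decreases strictly as $B_1$ increases;
\item[(iii)] a steady critical triple exists if $B_1\le B_-$.
\end{itemize}
\end{Thm}

\begin{proof}
Fix $\hU=1/(3b)$. The price $P$ is continuous in $(\phi,\hu)$ and nonincreasing in $\hu$. So the equation $4B_2\hu^3=\rho\hZ P$ has a unique solution $\hu(\phi)\ge0$, continuous on $[0,1]$. At the triple $(\phi,\hU,\hu(\phi))$, define
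\[
\mathcal B(\phi)=\frac{3P\hk}{4\hU}+\frac{\beta_1\sigma S^*}{\mu}-\frac{\lambda\beta_2(\beta_1S^*-m)}{q}.
\]
This triple is proper exactly when $\beta_1S^0>m(1+\phi Y)$, which describes an interval $\mathcal I$ of values of $\phi$ containing zero. Outside $\mathcal I$ we have $\mathcal B=0$. On $\mathcal I$,
\[
\mathcal B(\phi)=\frac{3P\hk}{4\hU}+(1-\tau)\frac{\beta_1\sigma S^*}{\mu}+\frac{\lambda\beta_2m}{q}>0 .
\]
For $\phi>0$ the triple is critical if and only if $B_1=\mathcal B(\phi)$. For $\phi=0$ it is critical if and only if $B_1\ge\mathcal B(0)$.

Two of these triples cannot be critical for the same $B_1$. Otherwise, take $u_{1\max}$ large, $\eps$ small and $T$ large. By Theorem~\ref{thm:main}, the average of $Z/\hZ$ along an optimal solution would be arbitrarily close to two different values of $\phi$.

Thus $\mathcal B(\phi)<\mathcal B(0)$ for $\phi>0$, and the continuous function $\mathcal B$ is injective on $\mathcal I$. It is therefore strictly decreasing there. Parts (i) and (ii) follow with $B_+=\mathcal B(0)$ and $B_-=\mathcal B(1)$. Part (iii) then follows from Lemma~\ref{lem:static}.
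\end{proof}

As an illustration, take the values from Table~2 of \cite{SSDT}:
\[
\Lambda=0.7,\quad\mu=0.07,\quad\delta_1=0.05,\quad\delta_2=0.06,\quad\beta_2=0.0008,\quad\theta=0.001,\quad b=u_{2\max}=1.
\]
The value $\beta_1=0.01$ used there gives $\beta_1S^0/m=5/6$, so heroin dies out without control. With $\beta_1=0.02$ instead, \eqref{standing} holds, and at $\hU=1/3$ we have $(1+b\hU)\eta<0.055<1/16$. Theorem~\ref{thm:window} therefore applies to these rates, for all weights $B_2,B_3$.

Finally, there is no uniform bound on the loss caused by insisting on a steady state. This does not require \eqref{H}.

\begin{Prop}
Assume \eqref{standing}, and fix all parameters except $b$, $u_{1\max}$ and $\eps$. There are $c_1,C_1>0$, independent of these three, with the following properties. Every endemic steady state costs at least $c_1$. If $b$ is small, $u_{1\max}\ge b^{-1/4}$, and $\eps$ is small enough depending on $b$, then
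\[
\limsup_{T\to\infty}\frac{V(T)}{T}\le C_1b^{1/4}.
\]
\end{Prop}

\begin{proof}
Since $g(U)\le aU$, a steady state with small $B_1\hU+B_2\hu^4$ has $S^*$ close to $S^0$, uniformly in $b$. Its treatment rate is then close to $\beta_1S^0-m>0$. This gives $c_1$.

Now take $\hU=1/b$ and $\hu=b^{-1/4}$, so that $\hk=\rho ab^{-5/4}/(2a_0)$. The value of $\phi$ at which $\beta_1S^*=m$ is of order $b^{5/4}$. At that value, $j=\phi(B_1+B_2)/b$ is of order $b^{1/4}$. Decrease $\phi$ slightly to obtain a proper triple, and apply Proposition~\ref{prop:upper}.
\end{proof}

\section{Conclusion}
\label{s6}

We studied the global optimum of a heroin control problem on long horizons, assuming that the control bounds are large enough. Prevention that relies on information produced by users has increasing returns at low prevalence. Under condition \eqref{H}, one quarter of saturation is the exact information level from which a locally cheapest steady state remains optimal at every ratio $\eps\in(0,1]$ of time scales. Under the same condition, and for small $\eps$, steady control and suppression are separated by a regime of recurrent campaigns, run against a nearly constant treatment effort.

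Two regimes are not settled here. One is strong relapse, where \eqref{H} fails. The other is the interval $B_-<B_1<B_+$ when $\eps$ is not small, where we have only the lower bound for the cost. It would also be interesting to find the sharp constant in \eqref{twothirds}, and to decide whether the least long-run cost is attained by a periodic orbit.

\end{document}
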